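# MOMENTUM ON PRIMAL HINTS: ADAPTING TO THE SHAPE OF A CONVEX LOSS UNDER GAUSSIAN GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing a convex function on $\mathbb R^d$ from stochastic subgradients of norm at most $L$, corrupted by additive $N(0,\sigma^2I)$ noise. Suppose the set of $\epsilon$-optimal points has finite radius $r$ and Gaussian width $w$. Restarted SGD succeeds after about $n_{\rm rad}=(L^2+d\sigma^2)r^2/\epsilon^2$ gradients. The statistical benchmark $n_{\rm wid}=(L^2r^2+\sigma^2w^2)/\epsilon^2$ can be about $d$ times smaller. We give an algorithm that uses $\tilde O(n_{\rm rad}^{a}\,n_{\rm wid}^{1-a})$ gradients, where $a=(\sqrt5-1)/2\approx0.618$. It needs no smoothness, spends $O(d)$ time per gradient, and is told only $L$, $\sigma$ and crude bounds on distances. No algorithm achieves this guarantee with an exponent below $1/2$.

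## 1 BACKGROUND AND GOALS

An adaptive optimizer should converge faster on an easy loss without being told why the loss is easy. The paper *Primal Optimism in Online Optimization* (Anonymous; "PO" below) approaches this goal through hints $v_t$ for the optimum $\mathring u$. For gradients of norm at most $G$, its regret is roughly $G\sqrt{\sum_t\|v_t-\mathring u\|^2}$. This yields the rate $\tilde O(G^2/\mu T)$ on $\mu$-strongly convex losses without knowledge of $\mu$.

Such a bound measures the loss by Euclidean distance alone. Let $K_\epsilon$ be the set of $\epsilon$-optimal points of a convex loss $F$, and let $r_\epsilon$ be its radius around $\mathring u$. Restarting methods (Juditsky & Nesterov, 2014; Xu et al., 2017) reach $K_\epsilon$ after about

$$n_{\rm rad}=\frac{G^2r_\epsilon^2}{\epsilon^2}\tag{1}$$

gradients. The rate of PO is the case $r_\epsilon^2=2\epsilon/\mu$. If subgradients of norm at most $L$ carry noise $N(0,\sigma^2I)$, then $G^2=L^2+d\sigma^2$. So (1) charges for the noise in all $d$ directions as though each were the flattest direction of $F$.

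Statistically, much less is required. For $Z\sim N(0,I)$, define the Gaussian width $w_\epsilon=\mathbb E\sup_{x\in K_\epsilon}\langle Z,x-\mathring u\rangle$. Suppose we could minimize $F(x)+\sigma\langle\bar Z,x\rangle$, where $\bar Z$ averages $n$ noise vectors. By convexity and Markov's inequality, the minimizer would lie in $K_\epsilon$ with probability at least $2/3$ once $n\ge9\sigma^2w_\epsilon^2/\epsilon^2$ (compare Chatterjee, 2014). This suggests the benchmark

$$n_{\rm wid}=\frac{L^2r_\epsilon^2+\sigma^2w_\epsilon^2}{\epsilon^2}.\tag{2}$$

Gradient methods are known to reach such statistical benchmarks under extra structure:

- asymptotically, under regularity at the optimum (Polyak & Juditsky, 1992; Duchi & Ruan, 2021);
- for smooth, strongly convex losses (Jiang & Pananjady, 2026);
- in one dimension (Zhu et al., 2016, who raise the question of higher dimensions).

For general convex losses with isotropic noise, Marsden et al. (2025) replace the $L^2$ part of the SGD bound by an additive $\tilde O(d)$. The $d\sigma^2$ part remains, and it is necessary in the worst case (Raginsky & Rakhlin, 2011). We know of no method that improves this part for every convex loss whose set $K_\epsilon$ is thin.

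### 1.1 Our Goal: Adapting to Shape

We construct one algorithm that, for every convex loss with bounded $K_\epsilon$ in this noise model, reaches $K_\epsilon$ after

$$\tilde O\left(n_{\rm rad}^{\,a}\;n_{\rm wid}^{\,1-a}\right)\ \text{gradients},\qquad a=\frac{\sqrt5-1}{2}.\tag{3}$$

Thus any polynomial gap between (1) and (2) becomes a polynomial speedup over (1). The set $K_\epsilon$ may have any shape and orientation. The algorithm is given $L$, $\sigma$ and crude bounds on distances, and it stores no preconditioner.

Bound (3) is our main result. To calibrate it, we also show that $a$ cannot be replaced by a number below $1/2$. We do not close the gap between $1/2$ and $a$.

### 1.2 Hints as "Tethers"

PO interprets a hint as a soft restart. We use hints in a concrete way: we run SGD with weight decay toward the hint $v$, and record how far the iterate strays from $v$. Under Gaussian noise, this displacement estimates the gradient at $v$ of a fixed *smooth* convex function close to $F$. We can therefore choose the next hint by Nesterov momentum, even when $F$ is not smooth. The main difficulty is that momentum also amplifies noise.

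### 1.3 PAPER ORGANIZATION

Section 1.4 fixes the model. Section 2 applies (3) to losses with unknown curvature. Section 3 gives intuition, and Section 4 contains the algorithm and the main proof. Section 5 discusses momentum and open questions. The appendices prove three lemmas and the lower bound.

### 1.4 SETTING AND NOTATION

The loss $F:\mathbb R^d\to\mathbb R$ is convex with a minimizer $\mathring u$, and $\Delta(x)=F(x)-F(\mathring u)$. A query at $x$ returns

$$g=f+\sigma Z,\qquad \mathbb E[f]\in\partial F(x),\quad\|f\|\le L,\quad Z\sim N(0,I).$$

Here $\sigma>0$, the law of $f$ depends only on $x$, and $Z$ is independent of $f$. Each query uses fresh randomness. Thus $F$ is $L$-Lipschitz and $\mathbb E\|g\|^2\le G^2:=L^2+d\sigma^2$.

We assume that $K_\epsilon=\{x:\Delta(x)\le\epsilon\}$ is bounded, and set $r_\epsilon=\sup_{x\in K_\epsilon}\|x-\mathring u\|$. Then $r_\epsilon\ge\epsilon/L$ and $r_\epsilon/\sqrt{2\pi}\le w_\epsilon\le\sqrt d\,r_\epsilon$, so $1\le n_{\rm wid}\le n_{\rm rad}$. By convexity, for all $x$,

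$$\mathring u+\frac{x-\mathring u}{\max(1,\Delta(x)/\epsilon)}\in K_\epsilon.\tag{4}$$

We write $\Pi_W$ for Euclidean projection onto $W$, $\alpha_{1:t}=\sum_{i\le t}\alpha_i$ and $\ell_n=2+\ln n$. The notation $\tilde O$ hides the logarithmic factors displayed in Corollary 1. The exponent $a$ satisfies $1-a^2=a$.

## 2 APPLICATION: ADAPTIVITY TO UNKNOWN CURVATURE

Suppose $\Delta(x)\ge\frac12(x-\mathring u)^\top A(x-\mathring u)$ on $K_\epsilon$, for an unknown positive definite matrix $A$ with smallest eigenvalue $\mu$. We assume no upper bound on curvature, so $F$ may have kinks at every scale. Let $k=\mu\operatorname{tr}(A^{-1})\in[1,d]$. Then $r_\epsilon^2\le2\epsilon/\mu$ and $w_\epsilon^2\le2k\epsilon/\mu$. When $\sigma\ge L$, bounds (1) and (3) give

$$\tilde O\left(\frac{d\,\sigma^2}{\mu\epsilon}\right)\qquad\text{and}\qquad\tilde O\left(\frac{d^{a}k^{1-a}\sigma^2}{\mu\epsilon}\right)$$

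respectively. If the $j$th smallest eigenvalue of $A$ is $j\mu$, then $k\le1+\ln d$, and the dimension dependence drops from $d$ to $d^a$.

The gain is not limited to ellipsoids. Suppose $K_\epsilon-\mathring u$ lies in the convex hull of $\mathrm{poly}(d)$ unknown vectors of length $O(r_\epsilon)$. Then $w_\epsilon^2=O(r_\epsilon^2\log d)$, and the same improvement holds.

The regime $\sigma\ge L$ arises in locally private learning, where each user releases one bounded gradient through the Gaussian mechanism.

## 3 SKETCH OF APPROACH

This section is informal. Write $n\approx n_{\rm rad}$, $n_0\approx n_{\rm wid}$ and $\Gamma=n/n_0$. We aim to obtain the guarantee of $n$ SGD steps from about $n_0\Gamma^a$ queries.

### 3.1 INTUITION FOR TETHERING

SGD with weight decay toward $v$ approximately minimizes $F(x)+\|x-v\|^2/2\tau$. Treating it as an inexact proximal step gains nothing, because acceleration accumulates the errors of such steps (Devolder et al., 2014).

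Instead, we view it as a Langevin sampler for the density proportional to $\exp(-(F(x)+\|x-v\|^2/2\tau)/\theta)$, at a small temperature $\theta$. The mean of this density determines the gradient of a smoothed loss. This is the "local entropy" gradient of Chaudhari et al. (2017). By the method of Durmus et al. (2019), the sampler's error scales with $L$ rather than $\sqrt d\,\sigma$.

So most of the SGD error is a fixed change of objective, which we pay for only once. We can then take $N$ accelerated steps, each with only about $m=n/N^2$ queries.

### 3.2 Absorbing the Noise

Each gradient estimate still has noise of size $\sigma/\sqrt m$ per coordinate. The usual analysis of acceleration pays for all $d$ coordinates. We avoid this by adding a small multiple $\kappa F$ of the loss to the update of the momentum sequence, with $\kappa=\sqrt{n_0/m}$. The rescaled noise $\zeta$ then enters only through

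$$\Omega(\zeta)=\sup_{\|x-\mathring u\|\le D}\ \langle\zeta,x-\mathring u\rangle-\Delta(x),\tag{5}$$

where $D$ bounds the distance to $\mathring u$. This is an offset complexity in the spirit of Liang et al. (2015), and $w_\epsilon$ controls it.

The momentum update is now an optimization problem involving $F$, as in gradient sliding (Lan, 2016). SGD would solve it well enough in about $n\kappa^2/N=Nn_0$ steps. We solve it recursively instead. In units of $n_0$, the cost satisfies

$$Q(\Gamma)\approx\Gamma/N+N\,Q(N).$$

Taking $N=\Gamma^{1-a}$ gives $Q(\Gamma)\approx\Gamma^a$ when $(1-a)(1+a)=a$. This explains the exponent.

## 4 ALGORITHM AND ANALYSIS

Algorithm 1 contains the two inner loops, and Algorithm 2 is the recursion. Its outer loop is the form of Nesterov's method due to Auslender & Teboulle (2006). We first derive (3) as a corollary, and then prove the general Theorem 2 on which it rests.

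---

**Algorithm 1** Inner loops with hint $v$, scale $\tau>0$ and length $m$

$\mathrm{Prox}(v,\tau,m)$:

1. Set $S_0=0$ and $B_i=i(i+1)/2$.
2. For $i=1,\dots,m$: query $g_i$ at $X_i=v-\tau S_{i-1}/B_i$, and set $S_i=S_{i-1}+ig_i$.
3. Return $x=\sum_iiX_i/B_m$ and $x'=v-\tau S_m/B_m$.

$\mathrm{Tether}(v,\tau,m)$:

1. Set $\eta=\tau/m$, $\beta=1-1/m$, $\theta=\beta^2\eta\sigma^2/(1+\beta)$ and $M=\lceil m\ln m\rceil$. Draw $X_0\sim N(v,\tau\theta I)$.
2. For $i=0,\dots,M-1$: query $g_i$ at $X_i$, and set $X_{i+1}=v+\beta(X_i-\eta g_i-v)$.
3. Return $\hat g=(v-X_M)/\tau$.

---

**Algorithm 2** $\mathrm{Restart}(z,p,\lambda,n)$

**Fixed:** a closed convex set $W$ and an integer $n_0\ge1$.

1. Set $N=\lfloor(n/n_0)^{1-a}/8\rfloor$.
2. If $N<8$: compute $(x,x')=\mathrm{Prox}(z-p/2,\lambda/2,n)$ and return $(x,\Pi_Wx')$.
3. Set $\Lambda=N^2/64$, $\tau=\lambda/\Lambda$, $m=\lceil n/N^2\rceil$, $\kappa=\sqrt{n_0/m}$ and $x_0=z_0=z$.
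4. For $t=1,\dots,N$:
   - Set $\alpha_t=\frac{4t}{N(N+1)}$ and $y_t=(\alpha_{1:t-1}x_{t-1}+\alpha_tz_{t-1})/\alpha_{1:t}$.
   - Form the hint $v_t=y_t-p/\Lambda$, and get $\hat g_t=\mathrm{Tether}(v_t,\tau,m)$.
   - Set $p_t=\alpha_t(\lambda\hat g_t+p+y_t-z)$ and $\lambda_t=\kappa\lambda\alpha_t$.
   - Get $(q_t,z_t)=\mathrm{Restart}(z_{t-1},p_t,\lambda_t,8Nn_0)$.
   - Set $x_t=(\alpha_{1:t-1}x_{t-1}+\alpha_tq_t)/\alpha_{1:t}$.
5. Let $x$ be the first output of $\mathrm{Prox}(x_N-p/\Lambda,\tau,m)$.
6. Return $x$ and $z'=\Pi_W\big(\frac12z_N+\frac14\sum_t\alpha_ty_t\big)$.

---

**Corollary 1.** *In the setting of Section 1.4, there are a universal constant $C$ and an algorithm with the following guarantee. The algorithm receives $L$, $\sigma$, a point $z$, a bound $R\ge\|z-\mathring u\|$, integers $J\ge1$ and $T\ge2$, and $\delta\in(0,1/2]$. It makes at most $T$ queries and $O(dT)$ arithmetic operations. For every $\epsilon>0$ such that $2^{-J}R\le r_\epsilon\le R$ and*

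$$T\ge C\,J\log^5(JT/\delta)\;n_{\rm rad}^{\,a}\,n_{\rm wid}^{\,1-a},$$

*its output is $\epsilon$-optimal with probability at least $1-\delta$.*

*Proof.* Let $k=\lceil\log_2(2(J+1)/\delta)\rceil$ and

$$B=\left\lfloor\frac{T}{2(J+1)k(1+2\log_2T)^2}\right\rfloor.$$

For $\rho=R,R/2,\dots,2^{-J}R$, the algorithm updates $z$ as follows.

1. Let $W$ be the ball of radius $\rho$ around $z$, and let $D=2\rho$. Consider every pair of powers of two $n_0\le n$ with $64\ell_nn^an_0^{1-a}\le B$. For each pair, run $\mathrm{Restart}(z,0,\lambda,n)$ independently $k$ times, with $\lambda=(D/G)\sqrt{n/\ell_n}$.
2. Keep the first outputs $x$ with $\|x-z\|\le2\rho$. Estimate each $F(x)-F(z)$ by averaging $\langle g,x-z\rangle$ over $B$ queries at uniformly random points of the segment $[z,x]$. Give $z$ itself the estimate $0$.
3. Replace $z$ by the point with the smallest estimate.

The output is the final $z$. Every pair has $n\le T^2$, so Theorem 2 bounds the total number of queries by $T$. The work is $O(d)$ per query. Below, write $r=r_\epsilon$ and $\epsilon_\rho=\epsilon\rho/r$.

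*The estimates are accurate.* Each sample in step 2 is unbiased and sub-Gaussian with parameter $O((L+\sigma)\rho)$. Also $(L+\sigma)^2r^2/\epsilon^2=O(n_{\rm wid})$. For large $C$, a union bound shows that all estimates have error at most $\epsilon_\rho/8$, with probability at least $1-\delta/2$.

*Some run succeeds.* Suppose $\rho\ge r$ and $\mathring u\in W$. For a large constant $C_1$, let $n_0$ and $n$ be the least powers of two with $n_0\ge C_1n_{\rm wid}$ and $n/\ell_n\ge C_1n_{\rm rad}$. Both inequalities are tight within a factor of two. Moreover $n\ge n_0$ and $\ell_n=O(\log T)$, so this pair is tried if $C$ is large enough.

Let $\chi=D^2/\lambda=\Theta(\epsilon_\rho/\sqrt{C_1})$. By Lemma 6, the quantity $\omega$ in Theorem 2 satisfies

$$\omega\le\frac{2\sigma(w_\epsilon+D)+4LD}{\sqrt{n_0}}=O(\epsilon_\rho/\sqrt{C_1}).$$

Theorem 2 then gives $\mathbb E\Delta(x)\le129\chi+\omega+\omega^2/\chi\le\epsilon_\rho/16$. By Markov's inequality, one of the $k$ runs has $\Delta(x)\le\epsilon_\rho/8$, except with probability at most $\delta/(2(J+1))$. By (4), this point has $\|x-\mathring u\|\le\rho$, so it is kept. The new $z$ therefore satisfies $\Delta(z)\le3\epsilon_\rho/8$.

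*Combining the stages.* Initially $\mathring u\in W$. While $\rho\ge2r$, (4) shows that the new $z$ is within $\max(r,3\rho/8)\le\rho/2$ of $\mathring u$, so $\mathring u\in W$ at the next stage. The stage with $r\le\rho<2r$ ends with $\Delta(z)\le3\epsilon/4$. Each later stage increases $\Delta(z)$ by at most its own $\epsilon_\rho/8$, and these increases sum to at most $\epsilon/4$. $\square$

**Theorem 2.** *In the setting of Section 1.4, suppose $W$ contains $\mathring u$ and has diameter at most $D$. With $\Omega$ as in (5), define*

$$\omega=\sqrt{\mathbb E\,\Omega(\sigma Z/\sqrt{n_0})^2}+\frac{4LD}{\sqrt{n_0}},\qquad e(\lambda,n)=\frac{128\,\ell_n\lambda^2G^2}{n}+\lambda\omega+\frac{\lambda^2\omega^2}{D^2}.$$

*For all $z\in W$, $p\in\mathbb R^d$, $\lambda>0$ and integers $n\ge n_0$, Algorithm 2 makes at most $64\ell_nn^an_0^{1-a}$ queries. It returns $x\in\mathbb R^d$ and $z'\in W$ such that*

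$$\mathbb E\left[\lambda\Delta(x)+\langle p,x-\mathring u\rangle+\tfrac14\|x-z\|^2+\|z'-\mathring u\|^2\right]\le\|z-\mathring u\|^2+e(\lambda,n).\tag{6}$$

*Proof.* We use induction on $n$. Let $\Gamma=n/n_0$ and $\Psi(x)=\lambda\Delta(x)+\langle p,x-\mathring u\rangle$, so that $\Psi(\mathring u)=0$. For any $\Lambda>0$ and $\tau=\lambda/\Lambda$, completing the square gives

$$\Psi(x)+\frac\Lambda2\|x-y\|^2=\lambda\left(\Delta(x)+\frac{\|x-(y-p/\Lambda)\|^2}{2\tau}\right)+\langle p,y-\mathring u\rangle-\frac{\|p\|^2}{2\Lambda}.\tag{7}$$

**Base case.** If $N<8$, then $\Gamma^{1-a}<64$. The number of queries is $n=\Gamma^{1-a}n^an_0^{1-a}$, which is within the bound. Apply Lemma 4 with $q=\mathring u$, and (7) with $\Lambda=2$ and $y=z$:

$$\mathbb E\left[\Psi(x)+\|x-z\|^2+\|x'-\mathring u\|^2\right]\le\|z-\mathring u\|^2+\lambda^2G^2/n.$$

Projection onto $W$ does not increase the distance to $\mathring u$, so (6) follows.

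**Query count.** From now on $N\ge8$. Then $\Gamma^{1-a}/16\le N\le\Gamma^{1-a}/8$. It follows that $n_0\le8Nn_0<n$, that $\Lambda\ge1$, and that $64n_0\le m\le2n/N^2$. In particular $\kappa\le1/8$.

The inner loops use

$$N\lceil m\ln m\rceil+m\le Nm\ell_n\le2n\ell_n/N\le32\ell_nn_0\Gamma^a$$

queries. By induction, the recursive calls use at most

$$64N\ell_nn_0(8N)^a=8\ell_nn_0(8N)^{1+a}\le8\ell_nn_0\Gamma^{1-a^2}=8\ell_nn_0\Gamma^a.$$

The sum is within the claimed bound.

**A smooth surrogate.** Let $\tilde F$ be the function of Lemma 5 for this $\tau$ and $m$. Define

$$\Phi(y)=\lambda\big(\tilde F(y-p/\Lambda)-F(\mathring u)\big)+\langle p,y-\mathring u\rangle-\frac{\|p\|^2}{2\Lambda},\qquad H(y)=\Phi(y)+\tfrac12\|y-z\|^2.$$

Then $H$ is $1$-strongly convex and $2\Lambda$-smooth. Set

$$\iota=\frac{\lambda\tau G^2}{m}=\frac{64\lambda^2G^2}{N^2m}\le\frac{64\lambda^2G^2}{n}.$$

Lemma 5(i) and (7) show that, for all $y$,

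$$0\le\Phi(y)-\min_x\left(\Psi(x)+\tfrac\Lambda2\|x-y\|^2\right)\le\iota\ln m.$$

The upper bound, with $x=y=\mathring u$, gives

$$H(\mathring u)\le\tfrac12\|z-\mathring u\|^2+\iota\ln m.\tag{8}$$

For step 5, condition on $x_N$ and apply Lemma 4 with $q$ the exact minimizer. The lower bound then gives $\mathbb E[\Psi(x)+\frac\Lambda2\|x-x_N\|^2]\le\mathbb E\Phi(x_N)+2\iota$. Since $\Lambda\ge1$ and $\frac14\|x-z\|^2\le\frac12\|x-x_N\|^2+\frac12\|x_N-z\|^2$, we get

$$\mathbb E\left[\Psi(x)+\tfrac14\|x-z\|^2\right]\le\mathbb EH(x_N)+2\iota.\tag{9}$$

**One accelerated step.** We have $\alpha_{1:N}=2$ and $\alpha_t^2/\alpha_{1:t}\le8/N^2$. Also $x_t-y_t=\alpha_t(q_t-z_{t-1})/\alpha_{1:t}$. Smoothness at $y_t$ therefore gives

$$\begin{aligned}\alpha_{1:t}H(x_t)\le{}&\alpha_{1:t-1}\big(H(y_t)+\langle\nabla H(y_t),x_{t-1}-y_t\rangle\big)\\&+\alpha_t\big(H(y_t)+\langle\nabla H(y_t),q_t-y_t\rangle\big)+\tfrac18\|q_t-z_{t-1}\|^2.\end{aligned}$$

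Let $P_t=\alpha_{1:t}(H(x_t)-H(\mathring u))$, so $P_0=0$. Using convexity at $x_{t-1}$ and strong convexity at $\mathring u$,

$$P_t-P_{t-1}+\frac{\alpha_t}2\|y_t-\mathring u\|^2\le\alpha_t\langle\nabla H(y_t),q_t-\mathring u\rangle+\tfrac18\|q_t-z_{t-1}\|^2.\tag{10}$$

Define $\zeta_t=(\nabla\tilde F(v_t)-\hat g_t)/\kappa$. Then $\alpha_t\nabla H(y_t)=p_t+\lambda_t\zeta_t$. So the right side of (10) equals $I_t+I_t'$, where

$$\begin{aligned}I_t&=\lambda_t\Delta(q_t)+\langle p_t,q_t-\mathring u\rangle+\tfrac14\|q_t-z_{t-1}\|^2,\\I_t'&=\lambda_t\big(\langle\zeta_t,q_t-\mathring u\rangle-\Delta(q_t)\big)-\tfrac18\|q_t-z_{t-1}\|^2.\end{aligned}$$

Condition on the inputs of the $t$th recursive call. The induction hypothesis yields

$$\mathbb EI_t\le\mathbb E\left[\|z_{t-1}-\mathring u\|^2-\|z_t-\mathring u\|^2\right]+e(\lambda_t,8Nn_0).$$

**The noise term.** The point $q_t$ depends on $\zeta_t$, so we bound $I_t'$ pathwise. Let $s=\|q_t-z_{t-1}\|$. Since $z_{t-1}\in W$, we have $\|q_t-\mathring u\|\le D+s$. Lemma 6(i) gives

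$$I_t'\le\lambda_t\Omega(\zeta_t)\left(1+\frac sD\right)-\frac{s^2}8\le\lambda_t\Omega(\zeta_t)+\frac{2\lambda_t^2\Omega(\zeta_t)^2}{D^2}.$$

Given $v_t$, Lemma 5(ii) writes $\zeta_t=(\xi+b)/\kappa$. Thus $\Omega(\zeta_t)\le\Omega(\xi/\kappa)+D\|b\|/\kappa$. The function $\Omega^2$ is convex and $\kappa\sqrt m=\sqrt{n_0}$, so the same lemma and Minkowski's inequality give $\mathbb E\Omega(\zeta_t)^2\le\omega^2$. Hence

$$\mathbb EI_t'\le\lambda_t\omega+2\lambda_t^2\omega^2/D^2.$$

**Summing.** Sum (10) over $t$ and divide by $2$:

$$\mathbb E\left[H(x_N)-H(\mathring u)+\tfrac14\sum_t\alpha_t\|y_t-\mathring u\|^2+\tfrac12\|z_N-\mathring u\|^2\right]\le\tfrac12\|z-\mathring u\|^2+E,\tag{11}$$

where

$$E=\frac12\sum_t\left(\frac{128\ell_n\lambda_t^2G^2}{8Nn_0}+2\lambda_t\omega+\frac{3\lambda_t^2\omega^2}{D^2}\right).$$

We have $\sum_t\lambda_t=2\kappa\lambda$ and $\sum_t\lambda_t^2\le8\kappa^2\lambda^2/N$. Using $\kappa^2=n_0/m$ and $\kappa\le1/8$,

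$$E\le\ell_n\iota+\lambda\omega+\lambda^2\omega^2/D^2.$$

By Jensen's inequality and the projection in step 6, the last two terms on the left of (11) sum to at least $\|z'-\mathring u\|^2$. Combining (8), (9) and (11), the left side of (6) is at most $\|z-\mathring u\|^2+(2+\ln m)\iota+E$. Since $2+\ln m\le\ell_n$, this is at most $\|z-\mathring u\|^2+e(\lambda,n)$. $\square$

The next result, proved in Appendix B, limits how far the exponent can be improved.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds. Let $\sigma\ge1$, let $m,k\ge4$ be integers with $k\ge Cm^4\log(\sigma k)$, and set $d=m^2k$. There is a distribution over instances of Section 1.4 with $L=2m$, $\|\mathring u\|=3$, $r_1\le7$ and $w_1\le6\sqrt k$ on which every algorithm making at most $c\sigma^2mk$ queries finds a $1$-optimal point with probability at most $1/3$.*

These instances have $n_{\rm rad}=O(\sigma^2m^2k)$ and $n_{\rm wid}=O(\sigma^2k)$. Taking $\sigma=1$, $k=m^5$ and $m\to\infty$ shows that Corollary 1 fails for every exponent below $1/2$.

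## 5 DISCUSSION AND CONNECTIONS WITH MOMENTUM

Standard analyses of momentum improve the deterministic part of a convergence bound and leave the noise term unchanged. Here momentum improves the noise term, on losses that need not be smooth. Gaussian noise supplies the smoothing, and the loss itself restrains the noise that momentum amplifies.

Mechanically, Algorithm 2 runs many SGD steps, treats their total displacement as a gradient, and applies Nesterov momentum to it. Practical methods such as Entropy-SGD (Chaudhari et al., 2017) and DiLoCo (Douillard et al., 2023) share this pattern. Our proof also uses the recursive momentum update, so it does not analyze those methods.

Three questions remain.

- The best exponent lies in $[1/2,a]$, and we do not know its value.
- Lemma 5 needs the noise beyond the bounded part $f$ to be isotropic Gaussian. Does a polynomial gain survive under a covariance bound alone?
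- Can the term $L^2r_\epsilon^2/\epsilon^2$ in (2) be replaced by $\mathrm{poly}(d)$, in the spirit of Marsden et al. (2025)? Their bound can be better than ours when $L$ is large.

## A TECHNICAL LEMMAS

The first lemma is a standard follow-the-leader calculation.

**Lemma 4.** *For every fixed $q\in\mathbb R^d$, the output of $\mathrm{Prox}(v,\tau,m)$ satisfies*

$$\mathbb E\left[F(x)+\frac{\|x-v\|^2+\|x'-q\|^2}{2\tau}\right]\le F(q)+\frac{\|q-v\|^2}{2\tau}+\frac{2\tau G^2}m.$$

*Proof.* Let $h_i(y)=i\big(\langle g_i,y-v\rangle+\|y-v\|^2/2\tau\big)$. Let $c_i=\min_yh_{1:i}(y)=-\tau\|S_i\|^2/2B_i$, with $c_0=0$. Expanding $S_i=S_{i-1}+ig_i$ gives

$$c_i-c_{i-1}-h_i(X_i)=\frac{\tau i\|S_{i-1}\|^2}{2B_i}\left(\frac1{B_{i-1}}-\frac1{B_i}\right)-\frac{\tau i^2\|g_i\|^2}{2B_i}\ge-\tau\|g_i\|^2,$$

where the first term is absent for $i=1$. Also $c_m=h_{1:m}(q)-B_m\|x'-q\|^2/2\tau$. Therefore

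$$\sum_i\big(h_i(X_i)-h_i(q)\big)+\frac{B_m}{2\tau}\|x'-q\|^2\le\tau\sum_i\|g_i\|^2.$$

Take expectations and use $\mathbb E\langle g_i,X_i-q\rangle\ge\mathbb E[F(X_i)-F(q)]$. Then divide by $B_m$ and apply Jensen's inequality. $\square$

The next lemma uses two published facts. Let $\gamma=N(v,s^2I)$, and let $\mathcal W$ be the 2-Wasserstein distance.

**Fact 1** (Ambrosio et al., 2008, Section 11.2; integrated as in Daneri & Savaré, 2008, Proposition 3.1). Let $\nu$ and $\pi$ have finite second moments, with $\mathrm{KL}(\pi\|\gamma)<\infty$. For $\beta\in[0,1)$, let $\mu$ be the law of $v+\beta(Y-v)+s\sqrt{1-\beta^2}\,Z$, where $Y\sim\nu$ is independent of $Z$. Then

$$\mathcal W^2(\mu,\pi)\le\beta\,\mathcal W^2(\nu,\pi)+2s^2(1-\beta)\big(\mathrm{KL}(\pi\|\gamma)-\mathrm{KL}(\mu\|\gamma)\big).$$

This is the evolution variational inequality for the Ornstein–Uhlenbeck flow. The case $\beta=0$ is Talagrand's inequality, $\mathcal W^2(\gamma,\pi)\le2s^2\mathrm{KL}(\pi\|\gamma)$.

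**Fact 2** (Hargé, 2004, Theorem 1.1). If $U$ has a log-concave density with respect to $\gamma$, then $\mathbb E\phi(U-\mathbb EU)\le\mathbb E\phi(sZ)$ for every convex $\phi\ge0$.

**Lemma 5.** *Fix $\tau>0$ and an integer $m\ge2$. There is a convex, $(1/\tau)$-smooth function $\tilde F$ such that, for every $v$:*

*(i) $0\le\tilde F(v)-\min_x\big(F(x)+\|x-v\|^2/2\tau\big)\le\tau G^2\ln(m)/m$.*

*(ii) On an enlarged probability space, the output of $\mathrm{Tether}(v,\tau,m)$ is $\hat g=\nabla\tilde F(v)-\xi-b$. Here $\mathbb E\|b\|^2\le16L^2/m$, and $\mathbb E\phi(\xi)\le\mathbb E\phi(\sigma Z/\sqrt m)$ for every convex $\phi\ge0$.*

*Proof.* Let $s^2=\tau\theta$ and $\gamma=N(v,s^2I)$. Let $\pi$ have density proportional to $e^{-F/\theta}$ with respect to $\gamma$, and let $U\sim\pi$. Define

$$\tilde F(v)=-\theta\ln\mathbb Ee^{-F(v+sZ)/\theta},\qquad\mathcal E(\mu)=\mathbb E_\mu F+\theta\,\mathrm{KL}(\mu\|\gamma).$$

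The Gibbs variational principle says that $\tilde F(v)=\mathcal E(\pi)=\min_\mu\mathcal E(\mu)$. Prékopa's theorem, that marginals of log-concave functions are log-concave, shows that $\tilde F$ is convex. Differentiating the Gaussian density gives

$$\nabla\tilde F(v)=\frac{v-\mathbb EU}\tau,\qquad\nabla^2\tilde F(v)=\frac I\tau-\frac{\mathrm{Cov}(U)}{\tau s^2}\preceq\frac I\tau.$$

(i) The inequalities of Jensen and Talagrand give $\mathcal E(\pi)\ge F(\mathbb EU)+\|\mathbb EU-v\|^2/2\tau$. This is the lower bound. For the upper bound, take $\mu=N(x,s^2I/m)$. Since $\theta\le\eta\sigma^2/2$,

$$\mathcal E(\mu)-F(x)-\frac{\|x-v\|^2}{2\tau}\le Ls\sqrt{\frac dm}+\frac{\theta d\ln m}2\le\eta G^2\left(\frac1{2\sqrt2}+\frac{\ln m}4\right)\le\eta G^2\ln m.$$

(ii) We adapt the splitting argument of Durmus et al. (2019). Write $g_i=f_i+\sigma Z_i$. Let $\mu_i$ be the law of $X_i$, and let $\nu_i$ be the law of $X_i-\eta f_i$. For $i=M$, we draw $f_M$ only for the analysis.

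Couple $X_i$ and $U$ optimally, and draw $f_i$ independently of $U$ given $X_i$. Expanding $\mathbb E\|X_i-\eta f_i-U\|^2$ and using convexity gives

$$\mathcal W^2(\nu_i,\pi)\le\mathcal W^2(\mu_i,\pi)+2\eta(\mathbb E_\pi F-\mathbb E_{\mu_i}F)+\eta^2L^2.$$

The choice of $\theta$ ensures $\beta\eta\sigma=s\sqrt{1-\beta^2}$ and $s^2(1-\beta)=\eta\theta$. So Fact 1 applies to the step from $\nu_{i-1}$ to $\mu_i$. Adding the two inequalities,

$$\mathcal W^2(\nu_i,\pi)\le\beta\,\mathcal W^2(\nu_{i-1},\pi)+2\eta\big(\mathcal E(\pi)-\mathcal E(\mu_i)\big)+\eta^2L^2\le\beta\,\mathcal W^2(\nu_{i-1},\pi)+\eta^2L^2.$$

The chain starts at $\mu_0=\gamma$. From $\mathcal E(\pi)\le\mathcal E(\gamma)$ we get

$$\frac{\mathcal W^2(\gamma,\pi)}{2\tau}\le\theta\,\mathrm{KL}(\pi\|\gamma)\le\mathbb E_\gamma F-\mathbb E_\pi F\le L\,\mathcal W(\gamma,\pi).$$

Hence $\mathcal W(\nu_0,\pi)\le2\tau L+\eta L\le3\tau L$. Since $\beta^M\le1/m$, the recursion gives $\mathcal W^2(\nu_M,\pi)\le10\tau^2L^2/m$. Therefore

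$$\mathcal W(\mu_M,\pi)\le\tau L\sqrt{10/m}+\eta L\le4\tau L/\sqrt m.$$

Couple $X_M$ and $U$ optimally, and set $b=(X_M-U)/\tau$ and $\xi=(U-\mathbb EU)/\tau$. This gives the decomposition and the bound on $b$. The bound on $\xi$ follows from Fact 2, because $s/\tau\le\sigma/\sqrt m$ and $\mathbb E\phi(tZ)$ is nondecreasing in $t\ge0$. $\square$

**Lemma 6.** *The function $\Omega$ in (5) is convex, nonnegative and $D$-Lipschitz, with $\Omega(0)=0$. Moreover:*

*(i) $\langle\zeta,x-\mathring u\rangle-\Delta(x)\le\Omega(\zeta)\max(1,\|x-\mathring u\|/D)$ for all $x,\zeta\in\mathbb R^d$.*

*(ii) $\sqrt{\mathbb E\Omega(tZ)^2}\le2t(w_\epsilon+D)$ for $0\le t\le\epsilon/2w_\epsilon$.*

*Proof.* The first claims follow from (5). The left side of (i) is concave in $x$ and vanishes at $\mathring u$. Shrinking $x$ toward $\mathring u$ until it enters the ball of radius $D$ proves (i).

For (ii), let $t_1=\epsilon/2w_\epsilon$. By Markov's inequality, $\sup_{x\in K_\epsilon}\langle t_1Z,x-\mathring u\rangle\le\epsilon$ with probability at least $1/2$. On this event, (4) gives $\langle t_1Z,x-\mathring u\rangle\le\max(\epsilon,\Delta(x))$ for all $x$, so $\Omega(t_1Z)\le\epsilon$.

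Thus $\Omega(t_1Z)$ has a median at most $\epsilon$. By the Gaussian Poincaré inequality, its standard deviation is at most $t_1D$. A mean is within one standard deviation of any median, so

$$\sqrt{\mathbb E\Omega(t_1Z)^2}\le\epsilon+2t_1D=2t_1(w_\epsilon+D).$$

Finally, convexity gives $\Omega(tZ)\le(t/t_1)\Omega(t_1Z)$. $\square$

## B PROOF OF THEOREM 3

We hide the chain function of Nemirovski (1994) near a random subspace, as Marsden et al. (2022) do for memory lower bounds. We then limit what noisy gradients reveal about each link, in the spirit of Simchowitz et al. (2018).

**The instance.** Let $e_1,\dots,e_k$ be uniformly random orthonormal vectors in $\mathbb R^d$, with span $S$. Let $P$ be the projection onto $S^\perp$. Define

$$V(x)=\sqrt{1+m^2\|Px\|^2+m^2[\|x\|-3]_+^2},\qquad c_i(x)=4+\sqrt m\langle e_i,x\rangle-\frac im,\qquad\phi=\max_{i\le m}c_i.$$

Let $\psi(t)=\int_0^t\min(1,[s]_+)\,ds$ and $F=V+\psi(\phi-V)$. The map $(s,t)\mapsto t+\psi(s-t)$ is convex and nondecreasing in each argument, so $F$ is convex. The oracle uses the subgradient

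$$f=(1-p)\nabla V+p\nabla\phi,\qquad p=\min(1,[\phi-V]_+),$$

where $\nabla\phi$ is the gradient of the first maximizing $c_i$. Since $\|\nabla V\|\le2m$, we have $\|f\|\le2m$.

Note that $F\ge\max(V,\phi-1/2)\ge1$ and $\|x\|\le3+V(x)/m$. The point $\mathring u=-3m^{-1/2}\sum_{i\le m}e_i$ has $F(\mathring u)=1$, so it is a minimizer.

Every $x\in K_1$ has $V(x)\le2$, and hence $\|x\|\le4$ and $\|Px\|\le2/m$. This gives $r_1\le7$ and $w_1\le4\sqrt k+2\sqrt d/m=6\sqrt k$.

Define the overlaps $o_i(x)=|\langle e_i,x\rangle|/V(x)$ and the thresholds $b_1=m^{-3/2}/20$ and $b_0=m^{-2}/20$. A point $x\in K_1$ has $c_m(x)\le5/2$, so $o_m(x)\ge1/(4\sqrt m)>b_1$. We also have

$$l<i\ \text{ and }\ o_l(x),o_i(x)\le b_1\quad\Longrightarrow\quad c_i(x)<\max(c_l(x),V(x)).\tag{12}$$

Indeed, if $V<10$ then $c_i-c_l\le(V/10-1)/m<0$. If $V\ge10$ then $c_i\le4+V/20<V$. The same conclusion holds if $e_i$ is replaced by $0$ in $c_i$.

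**Links are passed in order.** Fix the algorithm's random seed and treat its output as a final query. The queries are $x_1,\dots,x_T$, with $T\le c\sigma^2mk+1$.

Set $j_0=1$. Let $j_t=j_{t-1}+1$ if $j_{t-1}\le m$ and $o_{j_{t-1}}(x_t)>b_1$, and let $j_t=j_{t-1}$ otherwise. Call round $t$ *lucky* if $o_i(x_t)>b_0$ for some $j_{t-1}<i\le m$.

In a round that is not lucky, $o_i(x_t)\le b_1$ for all $j_t\le i\le m$. By (12), deleting the functions $c_i$ with $i>j_t$ then leaves $f(x_t)$ unchanged. An oracle that always deletes them therefore produces the same queries up to and including the first lucky round.

With that oracle, condition on the noise, $S$, $j_{t-1}$ and $e_1,\dots,e_{j_{t-1}}$. This fixes $x_t$, and each later $e_i$ is uniform on the unit sphere of a space of dimension at least $k-m$. A uniform unit vector $e$ in dimension $n$ satisfies

$$\Pr\big(|\langle e,y\rangle|>b\|y\|\big)\le2e^{-nb^2/2}.\tag{13}$$

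Since $\|x\|/V(x)\le4$, a lucky round occurs with probability at most $2Tm\,e^{-(k-m)b_0^2/32}\le1/12$, for large $C$.

Without a lucky round, success requires $j_T=m+1$. For $j\le m$, let $E_j$ be the event that no round is lucky, $j_T>j$, and at most $2T/m$ rounds have $j_t=j$. Success without a lucky round implies at least $m/2$ of these events. So it suffices to prove $\Pr(E_j)\le1/8$: Markov's inequality then bounds the success probability by $1/4+1/12=1/3$.

**Each link takes many queries.** Fix $j$. Define $V',\phi',p',f'$ by replacing $e_j$ with $0$ in $c_j$, and replacing $S$ with $S'=\mathrm{span}\{e_i:i\ne j\}$.

Stop the interaction just after the first query $x_t$ at which one of the following holds: the round is lucky, $j_t>j$, more than $2T/m$ rounds have had level $j$, or $t=T$.

Consider a round before stopping, and let $o=o_j(x_t)$. Then $o\le b_1$, and $o\le b_0$ if $j_t<j$. Decompose

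$$f-f'=(1-p')(\nabla V-\nabla V')+(p-p')(\nabla\phi-\nabla V)+p'(\nabla\phi-\nabla\phi').$$

- *First term.* We have $V'=V\sqrt{1+m^2o^2}$ and $V'\nabla V'=V\nabla V+m^2\langle e_j,x_t\rangle e_j$. So this term has norm at most $m^3o^2+m^2o\le2m^2o$.
- *Second term.* If $p\ne p'$, then $V<\max(\phi,\phi')\le4+3\sqrt m+V/2$, so $V\le10\sqrt m$. Then $|p-p'|\le\sqrt m\,Vo+Vm^2o^2/2\le11mo$. So this term has norm at most $33m^2o$.
- *Third term.* Its norm is at most $2\sqrt m$. If $j_t<j$ and $p'>0$, then $\phi'>V$, and (12) with $l=j_t$ puts both versions of $c_j$ strictly below $\phi'$. So this term vanishes when $j_t<j$.

Thus $\|f-f'\|\le2$ when $j_t<j$, and $\|f-f'\|\le4\sqrt m$ when $j_t=j$.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of the instance and the stopped transcript, when the answers use $f$ and $f'$ respectively. The chain rule for Gaussian answers gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{4T+16m\cdot2T/m}{2\sigma^2}=\frac{18T}{\sigma^2}.$$

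Let $E$ be the event that some query in the stopped transcript has $o_j>b_1$. It contains $E_j$.

Under $\mathbb Q$, condition on $(e_i)_{i\ne j}$. The full sequence of $T$ queries is then independent of $e_j$, which is uniform on the unit sphere of $S'^\perp$. This space has dimension at least $d/2$. Let $y$ be the projection of a query $x$ onto it. If $o_j(x)>b_1$, then $\|Px\|<20\sqrt m\,|\langle e_j,x\rangle|$, so $\|y\|^2<401m\langle e_j,y\rangle^2$. By (13), for large $C$,

$$\mathbb Q(E)\le2Te^{-mk/1604}\le e^{-mk/2000}.$$

The data processing inequality now gives

$$\Pr(E_j)\le\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(E))}\le\frac{2000\,(18T/\sigma^2+\ln2)}{mk}\le\frac18,$$

provided $c$ is small and $C$ is large. $\square$
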